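# A short proof of the saddle point characterization of graph $p$-Laplacian eigenpairs for $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p\in(2,\infty)$ and consider a finite graph with connected interior. Deidda, Segala and Putti introduced energy functions of edge and node weights, built from the eigenvalues of a weighted linear Laplacian. They proved that, when a nonempty Dirichlet boundary is attached to the graph, the first energy function has a unique saddle point in the max–min sense, and that this point yields the first $p$-Laplacian eigenpair. We give a short, self-contained proof. It consists of one variation along a square-root path and a chain of three elementary inequalities, and it needs no spectral theory of the auxiliary $[p,2]$-Laplacian. We also prove directly the companion theorem, by which differentiable saddle points of the $k$-th energy function yield eigenpairs of Morse index $k-1$.

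## 1. Introduction

The eigenpairs of the graph $p$-Laplacian are the critical values and points of the Rayleigh quotient
$$\mathcal R_p(f)=\frac{\|\nabla f\|_p^p}{\|f\|_p^p}.$$
They are used in clustering [5], and they are related to Cheeger constants as $p\to1$ and to packing radii as $p\to\infty$; see the survey [10]. Since they are hard to compute, it is useful to describe them through families of easier eigenvalue problems. Berkolaiko and Hofmann [3] do this by cutting edges. Deidda, Segala and Putti [9] (see also [8]) use linear Laplacians with edge weights $\mu$ and node weights $\nu$. Related optimization problems in the continuous setting are studied in [6, 12].

For $p>2$, the paper [9] defines energy functions $\mathcal E_{p,k}(\mu,\nu)$ and proves two theorems. The first says that a differentiable saddle point of $\mathcal E_{p,k}$ gives a $p$-Laplacian eigenpair of Morse index $k-1$. The second, which takes most of the work, concerns connected graphs with a Dirichlet boundary. It says that $\mathcal E_{p,1}$ has a unique max–min point, which gives the first eigenpair. The difficulty is that the optimal edge weight may vanish on a cut. The first linear eigenvalue is then multiple, and the energy is not differentiable.

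The proof in [9], which is the only one we know, goes through the quotient $\|\nabla f\|_p/\|f\|_{2,\nu}$ and its operator, the $[p,2]$-Laplacian. It has four ingredients:

1. positivity, simplicity and a sign characterization of the first $[p,2]$-eigenfunction, the last obtained from a comparison principle;
2. a sign characterization for linear Laplacians whose weights may disconnect the graph;
3. the solution of two systems of Karush–Kuhn–Tucker (KKT) conditions;
4. the $C^1$ dependence of the first $[p,2]$-eigenvalue on $\nu$, used to exclude other critical points.

In this paper we prove the theorem without these four steps. We write $\mathcal E_{p,1}$ as a supremum in which $\mu$ and $\nu$ occur in separate terms, and we show that
$$\min_\mu\mathcal E_{p,1}(\mu,\nu)=\max_h\Big(2\|h\|_{2,\nu}-\tfrac2p\|\nabla h\|_p^p\Big)-\mathrm M(\nu),$$
where $\mathrm M$ is the mass term of the energy. The proof of this identity uses only the existence of a maximizer on the right, so vanishing weights and multiple eigenvalues need no special treatment. The theorem is then the equality case of a one-line estimate. As in [9], uniqueness finally rests on the classical simplicity of the first $p$-Laplacian eigenvalue [11], of which we include a proof.

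We keep from [9] the order of optimization, edges before nodes, and the form of the optimal weights. Our maximizer is in fact a rescaled first $[p,2]$-eigenfunction, although we never use this. The two tools we rely on are also known. The unconstrained formula for $1/\lambda_1$ is one of Auchmuty's principles [1, 2], which Cox and McLaughlin applied to extremal eigenvalue problems [7]. The square-root path comes from the "hidden convexity" that goes back to Benguria. Brasco and Franzina [4] give its discrete form, and they differentiate along it to obtain Picone's inequality. Its midpoint appears in [9] in a proof of simplicity. Our contribution is to use this path to solve the minimization over edge weights directly.

## 2. Preliminaries and Notation

Throughout, $p\in(2,\infty)$ and $q=p/(p-2)$, so that $1/q+2/p=1$. Products and powers of functions are taken entrywise.

Let $\mathcal G=(V,E,\omega)$ be a finite undirected graph with weights $\omega_{uv}>0$, and fix an orientation of each edge. Let $B\subset V$ be the boundary, let $\Omega=V\setminus B$, and let $N=|\Omega|\ge1$. Functions on $\Omega$ are extended by zero to $B$, and
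$$\nabla h(u,v)=\omega_{uv}\big(h(v)-h(u)\big).$$
We assume that the subgraph induced by $\Omega$ is connected. When $B\neq\emptyset$, it is understood that some edge joins $B$ to $\Omega$. Equivalently, $\operatorname{Ker}\nabla=\{0\}$, as in [9, Section 2].

The $p$-Laplacian is $\Delta_ph=\nabla^T(|\nabla h|^{p-2}\nabla h)$, that is,
$$\Delta_ph(u)=\sum_{v\sim u}\omega_{uv}^p\,|h(u)-h(v)|^{p-2}\big(h(u)-h(v)\big),\qquad u\in\Omega.\tag{2.1}$$
A pair $(\Lambda,f)$ with $f\ne0$ is an *eigenpair* if $\Delta_pf=\Lambda|f|^{p-2}f$ on $\Omega$. Equivalently, $f$ is a critical point of $\mathcal R_p$ and $\Lambda=\mathcal R_p(f)$. The first eigenvalue is $\Lambda_1=\min\mathcal R_p$. The following standard fact is proved in Appendix A.

**Theorem 2.1** (see [11]). *The minimizers of $\mathcal R_p$ are the nonzero multiples of a single function $f_1$, which is positive on $\Omega$. Every nonnegative eigenfunction is a multiple of $f_1$.*

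A *weight* is a nonnegative function on $E$ or on $\Omega$. For a weight $w$ and a function $\varphi$ on the same set, put
$$\|\varphi\|_{2,w}^2=\sum w\,\varphi^2,\qquad \mathrm M(w)=\frac1q\sum w^q .$$
Young's inequality with exponents $q$ and $p/2$ gives
$$\|\varphi\|_{2,w}^2\le \mathrm M(w)+\tfrac2p\|\varphi\|_p^p,\qquad\text{with equality if and only if } w=|\varphi|^{p-2}.\tag{2.2}$$

## 3. The Weighted Linear Eigenvalue Problem

For an edge weight $\mu$ and a node weight $\nu$, set $\Delta_\mu=\nabla^T\operatorname{diag}(\mu)\nabla$ and $D_\nu=\operatorname{diag}(\nu)$, and consider
$$\Delta_\mu f=\lambda D_\nu f.\tag{3.1}$$
The forms $\|\nabla h\|_{2,\mu}^2$ and $\|h\|_{2,\nu}^2$ are positive semidefinite, so they are diagonal in a common basis. The ratios of their diagonal entries, omitting those of the form $0/0$, are the *well defined eigenvalues*
$$0\le\lambda_1(\mu,\nu)\le\lambda_2(\mu,\nu)\le\dots\le\infty .$$
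There are $N$ of them if $\nu$ is everywhere positive. For $0<s<\infty$, the number of negative eigenvalues of the matrix $\Delta_\mu-sD_\nu$ is the number of well defined eigenvalues below $s$. Likewise, the number of positive ones is the number above $s$.

If $\nu\neq0$ and $s\geq 0$, the minimum of $\|\nabla h\|_{2,\mu}^2$ subject to $\|h\|_{2,\nu}=s$ is $\lambda_1(\mu,\nu)s^2$. Maximizing $2s-\lambda_1s^2$ over $s$ gives Auchmuty's formula
$$\frac1{\lambda_1(\mu,\nu)}=\sup_h\Big(2\|h\|_{2,\nu}-\|\nabla h\|_{2,\mu}^2\Big),\tag{3.2}$$
with the convention $1/0=\infty$.

The Morse index $\mathcal{MI}_f(\phi)$ of a function $\phi$ at $f$ is the number of negative eigenvalues of its Hessian at $f$. The next identity underlies [9, Proposition 3.4]. We need it only for Theorem 4.1.

**Lemma 3.1.** *If $(\Lambda,f)$ is a $p$-Laplacian eigenpair, the Hessian of $\mathcal R_p$ at $f$ is a positive multiple of $H=\Delta_{|\nabla f|^{p-2}}-\Lambda D_{|f|^{p-2}}$.*

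*Proof.* The $C^2$ function $F(h)=\|\nabla h\|_p^p-\Lambda\|h\|_p^p$ and its gradient vanish at $f$, and its Hessian there is $p(p-1)H$. Since $\mathcal R_p(h)=\Lambda+F(h)/\|h\|_p^p$, the Hessian of $\mathcal R_p$ at $f$ is $p(p-1)H/\|f\|_p^p$. ∎

## 4. Saddle Points of the Energy Functions

The energy functions of [9] are
$$\mathcal E_{p,k}(\mu,\nu)=\frac1{\lambda_k(\mu,\nu)}+\mathrm M(\mu)-\mathrm M(\nu),$$
defined wherever $\lambda_k(\mu,\nu)$ is. A pair of weights is a *differentiable saddle point* if $\mathcal E_{p,k}$ is finite and differentiable there, relative to the cone of weights, and
$$\partial_{\mu_e}\mathcal E_{p,k}\ge0\quad(e\in E),\qquad \partial_{\nu_u}\mathcal E_{p,k}\le0\quad(u\in\Omega),\tag{4.1}$$
with equality wherever the corresponding weight is positive. These are the first-order conditions for a minimum in $\mu$ and a maximum in $\nu$.

The following are Theorems 4.1 and 4.2 of [9]. We state both before proving them.

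**Theorem 4.1.** *Let $(\mu,\nu)$ be a differentiable saddle point of $\mathcal E_{p,k}$. Then $\lambda=\lambda_k(\mu,\nu)$ has an eigenfunction $f$ in (3.1) that is unique up to scaling, $(\lambda^{p/2},f)$ is a $p$-Laplacian eigenpair, and*
$$\mathcal{MI}_f(\mathcal R_p)=k-1,\qquad \mathcal{MI}_f(-\mathcal R_p)=N-k.$$

**Theorem 4.2.** *Let $B\neq\emptyset$. Then $\mathcal E_{p,1}$ has a unique saddle point $(\mu^*,\nu^*)$ in the max–min sense. More precisely:*

1. *For each node weight $\nu\ne0$, the function $\mathcal E_{p,1}(\cdot,\nu)$ has exactly one minimizer among all edge weights.*
2. *The function $\Phi(\nu)=\min_\mu\mathcal E_{p,1}(\mu,\nu)$ has exactly one maximizer $\nu^*$ among all nonzero node weights.*
3. *If $\mu^*$ is the minimizer for $\nu^*$, then $\lambda_1(\mu^*,\nu^*)^{p/2}=\Lambda_1$, and $f_1$ is an eigenfunction of (3.1) for $\lambda_1(\mu^*,\nu^*)$.*

*Explicitly, put $\lambda^*=\Lambda_1^{2/p}$ and scale $f_1$ so that $\|\nabla f_1\|_p^p=1/\lambda^*$. Then*
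$$\mu^*=|\nabla f_1|^{p-2},\qquad \nu^*=\big(\sqrt{\lambda^*}\,f_1\big)^{p-2},\qquad \mathcal E_{p,1}(\mu^*,\nu^*)=1/\lambda^*.\tag{4.2}$$

The max–min sense is the one in which [9] states the theorem, and it cannot be replaced by a two-sided saddle inequality. Consider a path with four nodes and unit weights, whose two ends form $B$. Here $\Lambda_1=1$ and $f_1$ is constant on $\Omega$, so $\mu^*=(a,0,a)$ and $\nu^*=(a,a)$ for some $a>0$. The eigenvalue $\lambda_1(\mu^*,\nu^*)=1$ is double. Lowering one entry of $\nu^*$ leaves $\lambda_1$ unchanged and therefore increases the energy.

The two proofs are independent. Theorem 4.1 is proved in Section 4.1, and Theorem 4.2 in Sections 4.2 and 4.3.

### 4.1. Differentiable Saddle Points

A rank-one perturbation gives the simplicity of the linear eigenvalue and both indices at once.

**Lemma 4.3.** *Under the hypothesis of Theorem 4.1, we have $0<\lambda<\infty$. The matrix $A=\Delta_\mu-\lambda D_\nu$ has $k-1$ negative eigenvalues, $N-k$ positive eigenvalues, and a one-dimensional kernel.*

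*Proof.* The function $\sigma=1/\lambda_k$ is finite and differentiable at $(\mu,\nu)$, and $\sigma(a\mu,b\nu)=(b/a)\sigma(\mu,\nu)$ for $a,b>0$. Differentiating at $a=b=1$ and using (4.1) gives
$$\sum\mu^q=\sigma(\mu,\nu)=\sum\nu^q.$$
The pair $(0,0)$ has no well defined eigenvalue, so this number is positive. Thus $0<\lambda<\infty$, and there is a node $u$ with $\nu_u>0$. At this node $\partial_{\nu_u}\sigma=\nu_u^{q-1}>0$. Hence, with $\delta_u$ the indicator of $u$ and $t>0$ small,
$$\lambda_k(\mu,\nu+t\delta_u)<\lambda<\lambda_k(\mu,\nu-t\delta_u+t^2\mathbf 1).$$

By the first inequality, $A-\lambda t\,\delta_u\delta_u^T$ is negative definite on a subspace of dimension $k$. The node weight in the second inequality is everywhere positive, so $A+\lambda t\,\delta_u\delta_u^T-\lambda t^2I$ is positive definite on a subspace of dimension $N-k+1$. Intersecting these subspaces with $\{h:h(u)=0\}$ shows that $A$ has at least $k-1$ negative and at least $N-k$ positive eigenvalues. Since $A$ is singular, this accounts for all $N$ eigenvalues. ∎

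*Proof of Theorem 4.1.* Let $f$ span $\operatorname{Ker}A$. As $\lambda$ is well defined, finite and positive, we may normalize $\|\nabla f\|_{2,\mu}=1$. With $\sigma=1/\lambda_k$, the determinant of $\sigma\Delta_\mu-D_\nu$ vanishes for all weights near the saddle point. At the saddle point this matrix is $\sigma A$, whose adjugate is a nonzero multiple of $ff^T$. Differentiating the determinant therefore gives $f^T\,d(\sigma\Delta_\mu-D_\nu)\,f=0$, that is,
$$\partial_\mu\sigma=-|\nabla f|^2/\lambda,\qquad \partial_\nu\sigma=f^2 .$$
Conditions (4.1) now read $|\nabla f|^2/\lambda\le\mu^{q-1}$ and $f^2\le\nu^{q-1}$, with equality where the weight is positive. Equality also holds where the weight vanishes, because the left sides are nonnegative. Since $q-1=2/(p-2)$, we obtain $\mu=\lambda^{-(p-2)/2}|\nabla f|^{p-2}$ and $\nu=|f|^{p-2}$. Therefore
$$\lambda^{(p-2)/2}A=\Delta_{|\nabla f|^{p-2}}-\lambda^{p/2}D_{|f|^{p-2}} .$$
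Thus $Af=0$ says that $(\lambda^{p/2},f)$ is a $p$-Laplacian eigenpair. Lemmas 3.1 and 4.3 give the indices. ∎

### 4.2. Minimization over the Edge Weights

In the rest of Section 4 we assume $B\ne\emptyset$. Define
$$\begin{aligned}
L(\mu,\nu,h)&=2\|h\|_{2,\nu}-\|\nabla h\|_{2,\mu}^2+\mathrm M(\mu)-\mathrm M(\nu),\\
J(\nu,h)&=2\|h\|_{2,\nu}-\tfrac2p\|\nabla h\|_p^p-\mathrm M(\nu).
\end{aligned}$$
For $\nu\neq0$, formulas (3.2) and (2.2) say that
$$\mathcal E_{p,1}(\mu,\nu)=\sup_hL(\mu,\nu,h),\qquad L(\mu,\nu,h)\ge J(\nu,h),\tag{4.3}$$
and that $L=J$ if and only if $\mu=|\nabla h|^{p-2}$. Since $\nabla$ is injective, $J(\nu,h)\to-\infty$ as $\|h\|_p\to\infty$. Hence $J(\nu,\cdot)$ attains its maximum.

**Lemma 4.4.** *Let $\nu\ne0$, and let $g$ be any maximizer of $J(\nu,\cdot)$. Then $\mu_g=|\nabla g|^{p-2}$ is the unique minimizer of $\mathcal E_{p,1}(\cdot,\nu)$, and the minimum is $J(\nu,g)$.*

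*Proof.* Fix $h$, and for $t\in[0,1]$ put $g_t=\sqrt{(1-t)g^2+th^2}$. The number $g_t(u)$ is the length of the plane vector $\big(\sqrt{1-t}\,g(u),\sqrt t\,h(u)\big)$. The triangle inequality in the plane and the concavity of the square root give, respectively,
$$|\nabla g_t|^2\le(1-t)|\nabla g|^2+t|\nabla h|^2,\qquad \|g_t\|_{2,\nu}\ge(1-t)\|g\|_{2,\nu}+t\|h\|_{2,\nu}.$$
Since $J(\nu,g)\ge J(\nu,g_t)$, it follows that
$$J(\nu,g)\ \ge\ 2(1-t)\|g\|_{2,\nu}+2t\|h\|_{2,\nu}-\frac2p\sum_{E}\Big((1-t)|\nabla g|^2+t|\nabla h|^2\Big)^{p/2}-\mathrm M(\nu).$$
The right side is a $C^1$ function of $t\in[0,1]$, and it equals the left side at $t=0$. Its derivative at $0$ is therefore nonpositive:
$$2\|h\|_{2,\nu}-2\|g\|_{2,\nu}-\sum_E\mu_g\big(|\nabla h|^2-|\nabla g|^2\big)\le0 .$$
This says that $L(\mu_g,\nu,h)\le L(\mu_g,\nu,g)$. As $h$ was arbitrary, (4.3) gives, for every $\mu\ne\mu_g$,
$$\mathcal E_{p,1}(\mu_g,\nu)=L(\mu_g,\nu,g)=J(\nu,g)<L(\mu,\nu,g)\le\mathcal E_{p,1}(\mu,\nu).\qquad∎$$

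### 4.3. Maximization over the Node Weights

*Proof of Theorem 4.2.* Lemma 4.4 proves part 1 and shows that $\Phi(\nu)=\max_hJ(\nu,h)$. Since $\nabla$ is injective, $\lambda^*>0$. Scale $f_1$ as in the statement and define $\mu^*,\nu^*$ by (4.2).

Apply in turn the arithmetic–geometric mean inequality, inequality (2.2) with $\varphi=\sqrt{\lambda^*}\,h$, and the definition of $\Lambda_1$:
$$2\|h\|_{2,\nu}-\frac1{\lambda^*}\ \le\ \lambda^*\|h\|_{2,\nu}^2\ \le\ \mathrm M(\nu)+\frac2p\Lambda_1\|h\|_p^p\ \le\ \mathrm M(\nu)+\frac2p\|\nabla h\|_p^p .\tag{4.4}$$
Thus $J(\nu,h)\le1/\lambda^*$. Using Theorem 2.1 for the last step, equality holds exactly when
$$\lambda^*\|h\|_{2,\nu}=1,\qquad \nu=\big|\sqrt{\lambda^*}\,h\big|^{p-2},\qquad h\in\mathbb Rf_1 .\tag{4.5}$$
The last two conditions give $\lambda^*\|h\|_{2,\nu}^2=\Lambda_1\|h\|_p^p=\|\nabla h\|_p^p$, and the first then reads $\|\nabla h\|_p^p=1/\lambda^*$. So the solutions of (4.5) are precisely $(\nu,h)=(\nu^*,\pm f_1)$. Hence $\Phi(\nu)\le1/\lambda^*$, with equality if and only if $\nu=\nu^*$. This is part 2.

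By Lemma 4.4 with $g=f_1$, the minimizer for $\nu^*$ is $\mu^*$, and $\mathcal E_{p,1}(\mu^*,\nu^*)=1/\lambda^*$. The two mass terms cancel, because
$$q\,\mathrm M(\mu^*)=\|\nabla f_1\|_p^p=\Lambda_1\|f_1\|_p^p=q\,\mathrm M(\nu^*).$$
Therefore $\lambda_1(\mu^*,\nu^*)=\lambda^*$. Finally, $\Delta_{\mu^*}f_1=\Delta_pf_1=\Lambda_1f_1^{p-1}=\lambda^*\nu^*f_1$, which completes part 3. ∎

### 4.4. Absence of Other Stationary Points

Both theorems are now proved. It is also shown in [9] that $\Phi$ has no interior critical point other than $\nu^*$. The function $J$ gives this without any regularity theory for $\Phi$, and it excludes other local saddle points as well.

**Proposition 4.5.** *Let $B\neq\emptyset$ and $\nu\ne0$.*

1. *If $\Phi(\nu')\le\Phi(\nu)+o(\|\nu'-\nu\|)$ as the weight $\nu'$ tends to $\nu$, then $\nu=\nu^*$. This applies to every local maximizer and every critical point of $\Phi$.*
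2. *Suppose that $(\mu,\nu)$ is a differentiable saddle point of $\mathcal E_{p,1}$, or that it has finite energy and is a local minimum in $\mu$ and a local maximum in $\nu$. Then $(\mu,\nu)=(\mu^*,\nu^*)$.*

*Proof.* 1. Since $J(\nu,|h|)\ge J(\nu,h)$, the function $J(\nu,\cdot)$ has a maximizer $g\ge0$. The number $s=\|g\|_{2,\nu}$ is positive, because $J(\nu,\varepsilon\mathbf 1)>-\mathrm M(\nu)$ for small $\varepsilon>0$. Differentiating $J$ in its second argument gives $\Delta_pg=\nu g/s$.

Moreover, $J(\cdot,g)\le\Phi$ with equality at $\nu$. The hypothesis therefore gives $\partial_\nu J=g^2/s-\nu^{q-1}\le0$, with equality where $\nu$ is positive, and hence everywhere. Thus $\nu=(g/\sqrt s)^{p-2}$ and $\Delta_pg=s^{-p/2}g^{p-1}$. By Theorem 2.1, $g\in\mathbb Rf_1$ and $s=1/\lambda^*$. So $(\nu,g)$ satisfies (4.5), and $\nu=\nu^*$.

2. By (4.3), $\mathcal E_{p,1}(\cdot,\nu)$ is convex, so in both cases $\mu$ is its minimizer. Then $\Phi\le\mathcal E_{p,1}(\mu,\cdot)$ with equality at $\nu$. Part 1 gives $\nu=\nu^*$, and hence $\mu=\mu^*$. ∎

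## 5. Conclusions

For $p>2$ and a connected graph with Dirichlet boundary, the max–min problem for $\mathcal E_{p,1}$ reduces to maximizing the explicit function $J$. Its solution is the equality case of (4.4). The argument also shows where each hypothesis is used. The boundary makes $\nabla$ injective. The fact that $\nabla$ takes differences gives the triangle inequality in Lemma 4.4. Once $\nabla$ is injective, connectedness enters only through Theorem 2.1. We have not addressed the existence of differentiable saddle points for $k>1$, or the convergence of the gradient flows proposed in [9].

## Appendix A. The First Eigenpair

*Proof of Theorem 2.1.* We use the usual touching argument. Suppose that $g\ge h$ and that $g(u)=h(u)$ at some $u\in\Omega$. Since $x\mapsto|x|^{p-2}x$ is strictly increasing, (2.1) gives
$$\Delta_pg(u)\le\Delta_ph(u),\tag{A.1}$$
with equality only if $g=h$ at all neighbours of $u$. If $g$ and $h$ solve the eigenvalue equation with the same eigenvalue, then equality does hold, and connectedness yields $g=h$.

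Taking $h=0$ shows that every nonnegative eigenfunction is positive on $\Omega$. The minimum of $\mathcal R_p$ is attained by compactness, and $\mathcal R_p(|h|)\le\mathcal R_p(h)$. Hence there is a positive minimizer $f_1$. Any minimizer $h$ can be multiplied by a nonzero constant so that $\max_\Omega h/f_1=1$, and then $h=f_1$ by the first paragraph.

Finally, let $(\Lambda,g)$ be an eigenpair with $g>0$, scaled so that $\min_\Omega g/f_1=1$. At a node where this minimum is attained, (A.1) with $h=f_1$ gives $\Lambda\le\Lambda_1$. So $g$ is a minimizer of $\mathcal R_p$, and hence a multiple of $f_1$. ∎
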